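# Infinitely Many Ordered Phases in Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A basic task for the theory of deep learning is to predict, from its hyperparameters, what a very wide and very deep network will learn. In the ordered phase, the accepted answer is that the Neural Tangent Kernel (NTK) has one outlier eigenvalue above an exponentially small bulk, and that the network generalizes if it can be trained. This answer was derived for normalized inputs. We show that on general inputs the ordered phase splits into infinitely many phases $k=0,1,2,\dots$. Tanh and erf networks stay in phase $0$, while GELU and SiLU networks pass through all of them. Away from resonant hyperparameters, we determine the exact order of every NTK eigenvalue, the limiting predictor, and the plateaus of gradient flow. In phase $k\ge1$ the number $N$ of outliers is $k+1$ for fully connected networks. For convolutional networks on $d$ pixels it is of order $d^k$, or $d^{k-1}$ with pooling. This number is a sharp sample threshold: with at most $N$ generic training examples, an infinitely deep network sees only the norms of the pixels, however long it is trained.

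## 1 Introduction

Deep networks are still configured largely by trial and error. The infinite-width limit is one of the few settings in which the effect of a hyperparameter can be computed. There a random network is a Gaussian process, whose covariance is called the NNGP kernel (Neal, 1996; Lee et al., 2018), and gradient descent performs regression with the NTK (Jacot et al., 2018; Lee et al., 2019). Poole et al. (2016) and Schoenholz et al. (2017) found that the behavior at large depth is governed by a number $\chi$. It separates an ordered phase, $\chi<1$, from a chaotic phase, $\chi>1$.

Xiao, Pennington and Schoenholz (2020) connected this phase diagram to learning, and reached three conclusions about the ordered phase. First, the NTK at depth $l$ has a single outlier above a bulk of size $O(l\chi^l)$. Second, the trained predictor has a data-dependent limit, which suggests that ordered networks generalize whenever they can be trained. Third, convolutional networks with a flattening readout (CNN-F) behave like fully connected networks (FCNs), while global average pooling (CNN-P) multiplies the condition number by the number of pixels.

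Their derivation begins by rescaling every pixel of every input to the fixed-point variance. The justification is that, for tanh and erf, variances converge much faster than correlations. We ask whether the ordered phase is still a single phase without this rescaling.

It is not. If variances converge like $\mu^l$, there is a transition each time one of $\mu^2,\mu^4,\mu^6,\dots$ crosses $\chi$. Our contributions, summarized in Table 1, are as follows.

- **Trainability.** We find the order of every NTK eigenvalue. There are $N$ outliers, attached to monomials in the coordinates that linearize the variance dynamics.
- **Generalization.** With $m\le N$ examples, the network cannot distinguish inputs that have the same pixel norms. It therefore learns no odd function, not even a linear one. This blindness ends at exactly $m=N+1$.
- **Convolutions.** For $k\ge1$ the nonuniform Fourier modes contribute outliers. CNN-F then differs from both FCN and CNN-P by factors exponential in depth.
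- **The boundary.** The phases accumulate at $\mu=1$. There the condition number of an FCN is polynomial in depth, yet the network is blind at every sample size.

| | Phase $0$: $\mu^2<\chi$ | Phase $k\ge1$: $\mu^{2k+2}<\chi<\mu^{2k}$ | $\mu=1$ (FCN) |
|---|---|---|---|
| $N$ for FCN; CNN-F; CNN-P | $1;\ 1;\ 1$ | $k+1;\ \asymp d^k;\ \asymp d^{k-1}$ | $\infty$ |
| $\lambda_i$ for $i\le N$ | $1$ | $\gamma_i^l$, with $\chi<\gamma_i\le1$ | $l^{-4(i-1)}$ |
| $\lambda_i$ for $i>N$ | $l\chi^l$ | $l\chi^l$ | none |
| Sees only norms when | $m=1$ | $m\le N$ | always |

**Table 1.** Orders of the NTK eigenvalues $\lambda_i$ as the depth $l\to\infty$, on $m$ generic inputs. The rates $\gamma_i$ are given in Section 4.

## 2 Related Work

The closest work is Xiao et al. (2020). In phase $0$ we confirm their depth rates as two-sided bounds, without their normalization and invertibility assumptions. Hayou et al. (2019) and Jacot et al. (2019) bound the convergence of individual NTK entries, which does not determine the small eigenvalues or the predictor. Finer large-depth results concern normalized inputs or homogeneous activations (Agarwal et al., 2020; Terjék and González-Sánchez, 2025; St-Arnaud et al., 2025). To our knowledge, the phases $k\ge1$ have not been described before.

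Both rates $\mu$ and $\chi$ appear in Schoenholz et al. (2017). Roberts et al. (2022) call them the parallel and perpendicular susceptibilities. They show that the squared variance difference of two nearby inputs feeds into the distance between them, which is the lowest-order instance of the coupling studied here. The Fourier analysis of convolutional signal propagation is due to Xiao et al. (2018).

Graded eigenvalues and polynomial or spline predictors are familiar from the *flat limit* of a fixed kernel whose bandwidth grows (Driscoll and Fornberg, 2002; Barthelmé and Usevich, 2021; Barthelmé et al., 2023). We borrow that viewpoint. There the polynomial degree is set by the smoothness of the kernel. Our kernels are smooth at every depth, and the degree is set by the dynamics. We also use the linearization method of Koenigs and Poincaré, and the Hermite calculus of Daniely et al. (2016).

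## 3 Background

The activation $\phi$ is smooth and not a polynomial, and it and all its derivatives grow at most polynomially. The weight and bias scales $\sigma_w,\sigma_b$ are positive.

An input $x$ has pixels $x_\alpha\in\mathbb R^{n_{\rm in}}$ indexed by the periodic grid $G=(\mathbb Z/L\mathbb Z)^2$, and $d=L^2$. An FCN is the case $L=1$. Write $(T_\beta x)_\alpha=x_{\alpha+\beta}$. Let $B$ be a centered square filter of size at least $3\times3$, and set

$$\mathcal AH(x,x')=\frac1{|B|}\sum_{\beta\in B}H(T_\beta x,T_\beta x').$$

For $z\sim\mathcal N(0,K)$, let $\mathcal T(K)(x,x')=\mathbb E\,\phi(z_x)\phi(z_{x'})$, and define $\dot{\mathcal T}$ likewise with $\phi'$. The NNGP kernel and NTK of pixel $0$ in layer $l$ obey (Arora et al., 2019; Xiao et al., 2020)

$$K_{l+1}=\sigma_w^2\mathcal A\mathcal T(K_l)+\sigma_b^2,\qquad \Theta_{l+1}=K_{l+1}+\sigma_w^2\mathcal A\big(\dot{\mathcal T}(K_l)\odot\Theta_l\big),\tag{1}$$

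with $K_1=\Theta_1=\sigma_w^2\mathcal A[x_0\cdot x_0'/n_{\rm in}]+\sigma_b^2$. The NTK of the output is

$$\Theta^{(l)}(x,x')=\frac1d\sum_\alpha\Theta_l(T_\alpha x,T_\alpha x')\quad\text{or}\quad\frac1{d^2}\sum_{\alpha,\alpha'}\Theta_l(T_\alpha x,T_{\alpha'}x')$$

for CNN-F and CNN-P respectively. The output NNGP kernel $K^{(l)}$ is defined in the same way.

The variance map $V(q)=\sigma_w^2\mathbb E_{z\sim\mathcal N(0,q)}\phi(z)^2+\sigma_b^2$ is real analytic for $q>0$. We assume $V'>0$, as holds for all activations named in this paper. At a fixed point $q^*$, with $z\sim\mathcal N(0,q^*)$, put

$$\chi=\sigma_w^2\,\mathbb E\,\phi'(z)^2,\qquad \mu=V'(q^*)=\chi+\sigma_w^2\,\mathbb E\,\phi(z)\phi''(z).\tag{2}$$

We always assume $\chi<1$. Except in Section 6.3, we also assume $\mu<1$. Let $\Omega$ be the set of inputs whose pixel variances all converge to $q^*$. For $\mu<1$ it is an open set containing the *normalized* inputs, those with $\sigma_w^2\|x_\alpha\|^2/n_{\rm in}+\sigma_b^2=q^*$ for all $\alpha$.

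All asymptotics are as $l\to\infty$ unless stated otherwise. The symbol $\asymp$ denotes two-sided bounds, with constants that may depend on everything but $l$.

## 4 Trainability, Generalization and the Phase Index

Let $X=\{x_1,\dots,x_m\}$ be training inputs with labels $y\in\mathbb R^m$. Let $\lambda_1\ge\dots\ge\lambda_m$ be the eigenvalues of $\Theta^{(l)}_{XX}$. Following Xiao et al. (2020), we measure trainability by $\kappa=\lambda_1/\lambda_m$. We study generalization through the mean output of gradient flow on the squared loss,

$$f_t(x)=\Theta^{(l)}_{xX}\big(\Theta^{(l)}_{XX}\big)^{-1}\big(I-e^{-t\Theta^{(l)}_{XX}}\big)y .$$

The *mean predictor* is $f_\infty$.

For a frequency $\omega\in\frac{2\pi}{L}G$, let $\rho_\omega=|B|^{-1}\sum_{\beta\in B}e^{i\omega\cdot\beta}$. These numbers are real, with $\rho_0=1$ and $|\rho_\omega|<1$ otherwise. For a multi-index $n=(n_\omega)$, define

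$$\nu_n=\prod_\omega(\mu\rho_\omega)^{n_\omega},\qquad \mathcal S=\{n:\nu_n^2>\chi\},\qquad k=\max\{j:\mu^{2j}>\chi\}.$$

We call $k$ the *phase index*, and call $\omega$ *slow* if $(\mu\rho_\omega)^2>\chi$. We assume non-resonance:

> **(R)** $\nu_n^2\ne\chi$ for all $n$, and $\nu_n\neq\mu\rho_\omega$ whenever $|n|\ge2$ and $\omega$ is slow.

For FCNs this excludes only the transitions $\mu^{2j}=\chi$. It holds automatically if $\mu^2<\chi$.

Lemma 1 in Appendix A attaches to each slow $\omega$ a function $u_\omega:\Omega\to\mathbb C$. It is the coordinate in which one layer acts on the variances as multiplication by $\mu\rho_\omega$, and **it depends only on the pixel norms** $\|x_\alpha\|$. For an FCN it is $u(x)=\lim_l\mu^{-l}(K_l(x,x)-q^*)$, a strictly increasing function of $\|x\|$.

The *slow monomials* are the functions $u^n=\prod_\omega u_\omega^{n_\omega}$ with $n\in\mathcal S$. For CNN-P we keep only those with $\sum_\omega n_\omega\omega=0$ modulo $2\pi$. Give $u^n$ the weight $\nu_n^2$. List the slow monomials as $\psi_1=1,\psi_2,\dots,\psi_N$, with weights $1=\gamma_1\ge\dots\ge\gamma_N>\chi$, and set

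$$\Lambda_i=\gamma_i^l\quad(i\le N),\qquad\Lambda_i=l\chi^l\quad(i>N).$$

A finite subset of $\Omega$ is *admissible*, with the extra requirement for CNN-P that no two of its elements be translates of each other. A training set is *generic* if it is admissible and $\psi_1,\dots,\psi_{\min(m,N)}$ are linearly independent on it. Almost every training set in $\Omega^m$ is generic (Lemma 2). For an FCN, distinct norms suffice. We write $\langle v,f\rangle=\sum_xv_xf(x)$, and say that $v$ *annihilates* $f$ if this is zero.

## 5 A Toy Example: A Flat Kernel with a Ridge

The mechanism is visible in the kernel

$$\exp\big(\mu^{2l}u(x)u(x')\big)+\chi^l\,1_{x=x'}=\sum_{j\ge0}\frac{\mu^{2jl}}{j!}u(x)^ju(x')^j+\chi^l\,1_{x=x'} .$$

The first term knows only the norms. The second stands for all other information about the inputs. The monomial $u^j$ rises above the second term exactly when $\mu^{2j}>\chi$. If such monomials can fit the labels, regression uses them and ignores everything else. The next section shows that the NTK has this structure, with no monomial missing.

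## 6 Large-Depth Asymptotics on Unnormalized Inputs

We state the results here. Proofs are in the appendices.

### 6.1 The Spectrum in Phase $k$

**Theorem 1.** *Assume (R). For each of the three architectures, uniformly over real vectors $v$ supported on a fixed admissible set,*

$$v^\top\Theta^{(l)}v\;\asymp\;\sum_{i=1}^N\gamma_i^l\,|\langle v,\psi_i\rangle|^2+l\chi^l\|v\|^2 .\tag{3}$$

*The same holds for $K^{(l)}$ with $\chi^l$ in place of $l\chi^l$. On vectors annihilating $\psi_1,\dots,\psi_N$, the limit $Z(v)=\lim_l\chi^{-l}v^\top K^{(l)}v$ exists and is positive definite. For a generic training set,*

$$\lambda_i\asymp\Lambda_i\quad(1\le i\le m),\qquad\kappa\asymp1/\Lambda_m .$$

On normalized inputs every $u_\omega$ vanishes, and (3) gives the single outlier of Xiao et al. (2020). For $k\ge1$, an arbitrarily small generic perturbation of the norms changes the exponential rates.

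### 6.2 The Mean Predictor in Phase $k$

**Theorem 2.** *Assume (R), let $X$ be generic, and let $x,x'\in\Omega$.*

**(a) Blindness.** *If $m\le N$ and $\|x_\alpha\|=\|x'_\alpha\|$ for all $\alpha$, then*

$$\sup_{0\le t\le\infty}|f_t(x)-f_t(x')|^2=O\big(l\,(\chi/\gamma_m)^l\big)\to0 .$$

**(b) Sharpness.** *Let $m>N$. Suppose that $\pm x_1,\dots,\pm x_m$ form an admissible set of $2m$ points, as holds for almost every $X$. If $y$ is not in the span of the $\psi_i|_X$, then*

$$\liminf_l\max_i|f_\infty(x_i)-f_\infty(-x_i)|>0 .$$

**(c) The limit.** *If $m\ge N$, then $f_\infty(x)\to\sum_iw_iy_i$. Here $w$ minimizes $Z(e_x-\sum_iw_ie_{x_i})$ subject to $\sum_iw_i\psi_j(x_i)=\psi_j(x)$ for all $j\le N$. The NNGP posterior mean has the same limit.*

**(d) Plateaus.** *Let $i\le m$. Suppose $t=t_l\in(0,\infty]$ satisfies $t\Lambda_i\to\infty$ and $\min(t,\Lambda_m^{-1})\Lambda_{i+1}\to0$. Then $f_t$ converges pointwise to the least-squares fit of the labels by $\psi_1,\dots,\psi_i$.*

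The predictor in (c) is known as universal kriging, with the slow monomials as its trend. By (d), an FCN successively fits polynomials in $u$ of degrees $0,1,\dots,\min(k,m-1)$ before it uses the direction of any input.

Part (a) is a failure of generalization. Suppose the test distribution on $\Omega$ is symmetric under $x\mapsto-x$, and the target $f^*\in L^2$ is odd, such as the mean of one color channel. The squared error of $f_t$ is at least that of its odd part. So for $m\le N$, (a) and Fatou's lemma give

$$\liminf_{l\to\infty}\ \inf_t\ \mathbb E\,(f_t-f^*)^2\ \ge\ \mathbb E\,(f^*)^2 .$$

The network does no better than predicting zero. Theorems 1 and 2 also give an exact trade-off on generic data: $\kappa=o(\chi^{-l}/l)$ if and only if the network is blind.

### 6.3 The Boundary $\mu=1$

**Theorem 3.** *Consider an FCN with $\chi<1$, $\mu=1$ and $V''(q^*)\ne0$. Take all inputs in $\Omega$ and not normalized, and let the training inputs have distinct norms. Then, for every $m$,*

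$$\lambda_i\asymp l^{-4(i-1)},\qquad\kappa\asymp l^{4(m-1)} .$$

*There is a strictly increasing function $\tau$ of $\|x\|$ such that $f_\infty$ converges pointwise to the polynomial in $\tau$ of degree less than $m$ that interpolates the labels.*

On this line the condition number grows only polynomially, and the mean predictor remains data dependent and of order one. Both criteria look favorable, yet the direction of the input is never used.

### 6.4 The Effect of Convolutions and Pooling

**Proposition 4.** *Fix the filter and the hyperparameters, with $k\ge1$. An FCN has $N=k+1$. As $d\to\infty$, CNN-F has $N\asymp d^k$ and CNN-P has $N\asymp d^{k-1}$.*

*Proof.* Slow monomials correspond to multisets of at most $k$ frequencies. For CNN-P, the last frequency is determined by the others. This gives the FCN count and the upper bounds. For the lower bounds, choose $\epsilon>0$, independent of $d$, such that $(\mu\rho_\omega)^{2k}>\chi$ whenever $\|\omega\|_\infty\le k\epsilon$. The square $[-\epsilon,\epsilon]^2$ contains order $d$ frequencies. Choose any $k$ of them. For CNN-P, choose $k-1$ of them together with the negative of their sum. ∎

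Thus an infinitely deep CNN-F can need at least order $d^k$ examples to learn a linear function, with $k$ arbitrarily large. Conditioning also separates the architectures. For $k=1$, both FCN and CNN-P have $N=2$. If $m\ge3$ and $d$ is large, their condition numbers exceed that of CNN-F by a factor of order $(\gamma_m/\chi)^l/l$, where $\gamma_m$ is the CNN-F weight.

### 6.5 Tanh, GELU, SiLU and Softplus

**Proposition 5.**

1. *For tanh and erf, every ordered network has $\mu^2<\chi$, and $\Omega$ is the whole input space.*
2. *For GELU and SiLU, there is a line segment in the $(\sigma_w^2,\sigma_b^2)$ plane that crosses every phase $k\ge0$ and ends at a point covered by Theorem 3. On it, (R) holds for all image sizes outside a countable set.*
3. *For softplus with $\sigma_b$ fixed, $k\sim\big(\pi\sigma_b^2(2-\sigma_w^2)\big)^{-1/2}$ as $\sigma_w^2\uparrow2$.*

These phases occur at ordinary hyperparameters. For GELU, with $\sigma_b$ chosen so that $q^*=1$, the transitions lie at $\sigma_w^2\approx1.926,\ 2.012,\ 2.029,\dots$ and accumulate near $2.056$. The common choice $\sigma_w^2=2$, for which $\sigma_b^2\approx0.15$, is already in phase $1$.

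## 7 Conclusion and Future Work

The ordered phase carries an integer invariant, the largest $k$ with $\mu^{2k}>\chi$. Together with the filter and the readout, the two rates determine the order of every NTK eigenvalue, the plateaus of training, and the sample size below which only norms are learned. Normalizing each pixel, as in Martens et al. (2021), removes the extra outliers. For $k\ge1$ this preprocessing therefore changes what the network learns.

Our results take the depth to infinity after the width, with the data and image size fixed, and we report no experiments. Open problems include the depth at which each outlier appears, the polynomial corrections at resonances, and the effect of finite width.

## A Propagation of the Variances

Define $\delta_l(x)\in\mathbb R^G$ by $\delta_l(x)_\alpha=K_l(T_\alpha x,T_\alpha x)-q^*$. It depends only on the pixel norms, and $\delta_{l+1}=F(\delta_l)$, where

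$$F(\delta)_\alpha=\frac1{|B|}\sum_{\beta\in B}V(q^*+\delta_{\alpha+\beta})-q^* .$$

In the coordinates $\hat\delta_\omega=\sum_\alpha e^{-i\omega\cdot\alpha}\delta_\alpha$, we have $F'(0)=\operatorname{diag}(\mu\rho_\omega)$.

Fix $\eta\in(\max(\mu,\chi),1)$. Then $\|F(\delta)\|\le\eta\|\delta\|$ on a small complex ball. By (R), we can also fix $\theta\in(0,\sqrt\chi)$ with $|\nu_n|<\theta$ for all $n\notin\mathcal S$.

**Lemma 1.** *For each slow $\omega$ there is a unique analytic germ $U_\omega=\hat\delta_\omega+O(\|\delta\|^2)$ with $U_\omega\circ F=\mu\rho_\omega U_\omega$. For $x\in\Omega$, the number $u_\omega(x)=(\mu\rho_\omega)^{-l}U_\omega(\delta_l(x))$ is independent of $l$ for large $l$. We have $u_\omega(T_\beta x)=e^{i\omega\cdot\beta}u_\omega(x)$ and $u_{-\omega}=\overline{u_\omega}$. For some constants $c_n$,*

$$\delta_l(x)_0=\sum_{n\in\mathcal S}c_n\nu_n^l\,u^n(x)+O(\theta^l).\tag{4}$$

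*Proof.* Choose $M\ge1$ with $\eta^{M+1}<\theta$. For a polynomial $p$ of degree at most $M$, let $Cp$ be the degree-$M$ Taylor polynomial of $p\circ F$. Since $C\hat\delta^n$ equals $\nu_n\hat\delta^n$ plus terms of higher degree, $C$ is triangular with eigenvalues $\nu_n$.

By (R), $C-\mu\rho_\omega$ is invertible on the span of the monomials of degree at least two. So $C$ has an eigenvector $p=\hat\delta_\omega+O(\|\delta\|^2)$ with eigenvalue $\mu\rho_\omega$. The increments of the sequence $(\mu\rho_\omega)^{-l}p\circ F^l$ are $O\big((\theta/\sqrt\chi)^l\|\delta\|^{M+1}\big)$. It therefore converges uniformly near $0$, and its limit is the required $U_\omega$.

If there were two solutions, the lowest-degree term of their difference would contradict (R). Uniqueness gives both symmetries, because $F$ is real and commutes with translations.

The Taylor polynomials of $U^n$, $n\in\mathcal S$, are independent eigenvectors of $C$. They account for all eigenvalues of modulus at least $\theta$. Let $\pi$ be a vector of polynomials forming a basis of the complementary spectral subspace. Then

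$$\pi(\delta_{l+1})=C'\pi(\delta_l)+O(\eta^{(M+1)l}),$$

where $C'$ has spectral radius less than $\theta$. Hence $\pi(\delta_l)=O(\theta^l)$. Expanding the pixel-$0$ coordinate in the $U^n$ and $\pi$, up to $O(\|\delta\|^{M+1})$, gives (4). ∎

**Lemma 2.** *Almost every $X\in\Omega^m$ is generic.*

*Proof.* Let $W\subset\mathbb R^G$ consist of the fields whose Fourier coefficients vanish wherever $\rho_\omega=0$. Each $\delta_l$ is a real analytic map from the whole input space to $W$. At a normalized input its differential is onto, because all pixels are nonzero and $F'(0)$ is invertible on $W$. By analyticity it is onto almost everywhere. Preimages of null subsets of $W$ are therefore null.

A nontrivial combination of the $U^n$ is a nonzero analytic function on a small ball in $W$, as its lowest-degree term shows. Its zero set is null. If $\sum c_nu^n(x)=0$, then $\delta_l(x)$ is a zero of $\sum c_n\nu_n^{-l}U^n$ in this ball for all large $l$. So a nontrivial combination of the $u^n$ vanishes only on a null set.

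Expansion along the last row and Fubini's theorem now show, by induction on $i\le\min(m,N)$, that $\det(\psi_b(x_a))_{a,b\le i}\ne0$ almost everywhere. Admissibility fails only on finitely many proper subspaces. ∎

## B Propagation of the NNGP Kernel and NTK

Fix a finite translation-invariant set $\mathcal X\subset\Omega$ with at least two elements, containing all inputs under discussion. We regard functions on $\mathcal X$ as vectors and kernels as matrices. The operator $\mathcal A$ is an average of conjugations by permutation matrices. Its powers converge to the average $\bar{\mathcal A}$ over all translations.

### B.1 Expansion about the fixed point

Let $h_r(q)=\mathbb E_{z\sim\mathcal N(0,q)}\phi^{(r)}(z)$, so that $h_r'=h_{r+2}/2$. Mehler's formula reads

$$\mathcal T(K)(x,x')=\sum_{r\ge0}\frac{h_r(K(x,x))\,h_r(K(x',x'))}{r!}\,K(x,x')^r .\tag{5}$$

Since $\phi$ is not a polynomial, $h_r(q^*)\ne0$ for infinitely many $r$. By the Schur product theorem, each term of (5) is positive semidefinite, and $\Theta_l\succeq K_l$.

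Put $p^*=q^*/(1-\chi)$, and entrywise $E_l=K_l-q^*$ and $D_l=\Theta_l-p^*$. When both variances equal $q^*$, (5) shows that $\sigma_w^2\mathcal T+\sigma_b^2$ is $\chi$-Lipschitz in the covariance and fixes $q^*$. By uniform continuity, $\|E_{l+1}\|_{\max}\le\chi\|E_l\|_{\max}+o(1)$. Hence $E_l\to0$, and then $D_l\to0$ by (1).

Along any segment $\Sigma_t=\Sigma_0+t\Delta$ of covariance matrices, singular or not, Gaussian interpolation gives $\frac{d}{dt}\mathbb E_{\Sigma_t}g=\frac12\sum_{i,j}\Delta_{ij}\mathbb E_{\Sigma_t}\partial_{ij}g$. So $\mathcal T$ and $\dot{\mathcal T}$ have Taylor expansions of every order at the fixed point. Equation (1) becomes

$$E_{l+1}=\mathcal A(\chi E_l+R_l),\qquad D_{l+1}=\mathcal A(\chi D_l+bE_l+R'_l),\tag{6}$$

with $b=\chi+p^*\sigma_w^2\mathbb E\phi''^2>0$. The $(x,x')$ entries of $R_l$ and $R_l'$ are fixed functions of

$$\delta_l(x)_0,\quad\delta_l(x')_0,\quad E_l(x,x'),\quad D_l(x,x').$$

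These functions vanish at the origin, as do their first derivatives in the last two variables.

So far we have used only $\delta_l\to0$ and $\chi<1$. If also $\mu<1$, the joint recursion for $(\delta,E,D)$ has a triangular linearization with spectral radius less than $\eta$. All three sequences are then $O(\eta^l)$.

### B.2 Lower bounds

**Lemma 3.** *There is $c>0$ such that $K_l\succeq c\chi^lI$ for all large $l$.*

*Proof.* We first show strict positivity, which for FCNs is known (Carvalho et al., 2024). Say that layer $l$ *separates* $x$ and $x'$ if some $w$ in the range of $K_l$ has $w_x\ne w_{x'}$. This range contains the constants, since $\sigma_b>0$.

If $v^\top\mathcal T(K_l)v=0$, then $\sum_xv_x\phi(t_0+tw_x)=0$ for all real $t_0,t$ and all $w$ in the range. No derivative of $\phi$ vanishes identically, so differentiating at $t=0$ gives $\sum_xv_xw_x^j=0$ for all $j\ge0$. If layer $l$ separates all pairs in the support of $v$, we can choose $w$ with distinct entries there. Then $v=0$ by Vandermonde's determinant.

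Apply this to vectors supported on two points. It shows that layer $l+1$ separates $x,x'$ whenever layer $l$ separates $T_\beta x,T_\beta x'$ for some $\beta\in B$. Layer $1$ separates inputs that differ at pixel $0$. Since $B$ contains $0$ and generates $G$, all deep layers separate all pairs. Hence $\epsilon_l=\lambda_{\min}(K_l)>0$ for large $l$.

Write $q_x=K_l(x,x)$. The Schur product theorem, applied to $K_l-\epsilon_lI$, gives

$$K_l^{\odot r}\succeq\operatorname{diag}\big(q_x^r-(q_x-\epsilon_l)^r\big)\succeq\operatorname{diag}\Big(rq_x^{r-1}\epsilon_l-\tbinom r2q_x^{r-2}\epsilon_l^2\Big).$$

Summing in (5), with expectations taken at variance $q_x$, we obtain

$$\epsilon_{l+1}\ge\epsilon_l\,\sigma_w^2\min_x\big(\mathbb E\phi'^2-\tfrac12\epsilon_l\,\mathbb E\phi''^2\big)=\chi\epsilon_l\big(1-O(\eta^l)\big).$$

Here $\epsilon_l=O(\eta^l)$, as one sees by testing $K_l$ on $e_x-e_{x'}$. The errors are summable, which proves the lemma. ∎

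Let $\|f\|_l$ be the least $c$ with $ff^*\preceq c^2K_l$. This is the reproducing kernel norm of $f$. The next lemma shows that the network produces every polynomial of the variances. Its proof uses only $\delta_l\to0$.

**Lemma 4.** *There is an integer $s$ with the following property. For every polynomial $p$ on $\mathbb R^G$ and every $M$, some analytic germ $g=p+O(\|\delta\|^{M+1})$ satisfies $\|g\circ\delta_l\|_{l+s}=O(1)$.*

*Proof.* Let $\mathcal H_s$ be the vector space of analytic germs with $\|g\circ\delta_l\|_{l+s}=O(1)$. It contains $1$, since $\sigma_b>0$. Keep one offset in $\mathcal A$ and one term in (5). The Schur product theorem then gives the following rule: if $g_1,\dots,g_r\in\mathcal H_s$ and $\beta\in B$, then the translate by $\beta$ of

$$h_r\big(q^*+F^s(\delta)_0\big)\,g_1(\delta)\cdots g_r(\delta)$$

belongs to $\mathcal H_{s+1}$. We use this rule three times, padding with factors $g_i=1$. Write $z_\alpha$ for the coordinate function $\delta\mapsto\delta_\alpha$.

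First take $s=0$ and $r$ with $h_r'(q^*)\ne0$. After subtracting a constant and rescaling, $\mathcal H_1$ contains a germ $z_0+O(\|\delta\|^2)$.

Next take $r\ge1$ with $h_r(q^*)\ne0$. If $\mathcal H_s$ contains a germ $z_\alpha+O(\|\delta\|^2)$, then $\mathcal H_{s+1}$ contains a germ $z_{\alpha+\beta}+O(\|\delta\|^2)$ for each $\beta\in B$. So some $\mathcal H_s$ contains such a germ for every $\alpha\in G$.

Finally, given a monomial of degree $j$, take $r\ge j$ with $h_r(q^*)\neq0$. Then $\mathcal H_{s+1}$ contains that monomial plus terms of higher degree. Correcting one degree at a time proves the claim. ∎

For $n\in\mathcal S$, apply Lemma 4 to the Taylor polynomial of $U^n$, with $\eta^{M+1}<\theta$. This gives $\nu_n^lu^n=g\circ\delta_l+O(\theta^l)$. By Lemma 3, the error is bounded in $\|\cdot\|_{l+s}$. Hence $\|u^n\|_l=O(|\nu_n|^{-l})$, and

$$\Theta_l\succeq K_l\succeq c\,W_l,\qquad W_l:=\sum_{n\in\mathcal S}\nu_n^{2l}\,u^n(u^n)^* .\tag{7}$$

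### B.3 Upper bounds

Let $1=r_0>\dots>r_J$ be the distinct values of $|\nu_n|$ on $\mathcal S$, and put $r_{J+1}=\theta$. For $j\le J$, let $\mathcal P_j\subset\mathbb C^{\mathcal X}$ be the span of the $u^n$ with $|\nu_n|\ge r_j$. Let $\Pi_j$ be the orthogonal projection onto $\mathcal P_j\ominus\mathcal P_{j-1}$, with $\mathcal P_{-1}=0$. Let $\Pi=\Pi_{J+1}$ project onto $\mathcal P_J^\perp$. By Lemma 1, these projections are real and commute with translations.

**Lemma 5.** *For $H_l=K_l$ or $\Theta_l$, all $0\le i,j\le J+1$, and every $\xi>\chi$,*

$$\Pi_iH_l\Pi_j=O\big((r_ir_j)^l+\xi^l\big).\tag{8}$$

*Moreover, there is a matrix $\mathbf Z=\bar{\mathcal A}\mathbf Z\succeq c\Pi$ such that*

$$\chi^{-l}\,\Pi K_l\Pi\to\mathbf Z,\qquad(bl\chi^{l-1})^{-1}\,\Pi\Theta_l\Pi\to\mathbf Z .$$

*Proof.* Consider vector sequences with $\Pi_jf_l=O(r_j^l)$ for all $j$. These are exactly the sequences

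$$f_l=\sum_{n\in\mathcal S}c_{n,l}\,u^n+O(\theta^l),\qquad c_{n,l}=O(|\nu_n|^l).$$

They are closed under pointwise products, because $u^nu^{n'}=u^{n+n'}$, $\nu_n\nu_{n'}=\nu_{n+n'}$, and $|\nu_n|<\theta$ outside $\mathcal S$.

Let $\mathcal M$ be the set of matrix sequences with $\Pi_iS_l\Pi_j=O((r_ir_j)^l)$ for all $i,j$. Its elements are the finite sums of outer products of such vector sequences. So $\mathcal M$ is an algebra under $\odot$. It contains the constants and, by (4), the matrices with entries $\delta_l(x)_0$ and $\delta_l(x')_0$.

Let $(\mathrm H_\xi)$ be the statement that $E_l,D_l\in\mathcal M+O(\xi^l)$. We know $(\mathrm H_\eta)$. Suppose $(\mathrm H_\xi)$ holds for some $\xi\le\eta$. Replace $R_l,R'_l$ by Taylor polynomials whose remainders are $O((\eta\xi)^l)$. Then replace $E_l,D_l$ by their parts in $\mathcal M$. All arguments remain $O(\eta^l)$, so the derivatives in $E$ and $D$ are $O(\eta^l)$, and the second replacement also costs $O((\eta\xi)^l)$. Therefore

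$$R_l,R_l'\in\mathcal M+O\big((\eta\xi)^l\big).\tag{9}$$

The operator $\mathcal A$ has norm at most one and commutes with $S\mapsto\Pi_iS\Pi_j$. Take any $\xi'>\chi$ with $\xi'\ge\eta\xi$. Solving (6) block by block, first for $E$ and then for $D$, bounds the $(i,j)$ blocks by $O(\max(r_ir_j,\xi')^l)$. This is $(\mathrm H_{\xi'})$. Finitely many such steps reach any given $\xi>\chi$, which proves (8).

Now choose $\xi\in(\chi,\eta]$ with $\eta\xi<\chi$. Since $\theta^2<\chi$, (9) shows that $\chi^{-l}\Pi R_l\Pi$ and $\chi^{-l}\Pi R'_l\Pi$ are summable. The projection $\Pi$ kills constants. So $Z_l=\chi^{-l}\Pi K_l\Pi$ satisfies $Z_{l+1}=\mathcal AZ_l$ up to a summable error, and converges to some $\mathbf Z=\bar{\mathcal A}\mathbf Z$. Lemma 3 gives $\mathbf Z\succeq c\Pi$.

Finally, $Y_l=\chi^{-l}\Pi\Theta_l\Pi$ satisfies $Y_{l+1}=\mathcal AY_l+(b/\chi)\mathbf Z+o(1)$. Hence $Y_l/l\to(b/\chi)\mathbf Z$. ∎

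### B.4 Proof of Theorem 1

Let $(H_l,a_l)$ be $(K_l,\chi^l)$ or $(\Theta_l,bl\chi^{l-1})$, and put $H_l^\parallel=(I-\Pi)H_l(I-\Pi)$. For each $j\le J$, the matrices $\sum_{|\nu_n|\ge r_j}u^n(u^n)^*$ and $\Pi_0+\dots+\Pi_j$ have the same range. So, as quadratic forms,

$$W_l\asymp\sum_{j\le J}r_j^{2l}\,\Pi_j .$$

Take $\xi\in(\chi,r_J\sqrt\chi)$. Then (7) and (8) give $H_l^\parallel\asymp W_l$. Also by (8), the cross blocks satisfy $\Pi_jH_l\Pi=o(r_j^l\chi^{l/2})$ for $j\le J$. They are negligible against the diagonal blocks, so as quadratic forms

$$H_l=(1+o(1))\big(H_l^\parallel+a_l\mathbf Z\big).$$

Flattening applies $\bar{\mathcal A}$, which preserves the order $\preceq$ and fixes $W_l$ and $\mathbf Z$. In this case put $Q=I$. Pooling replaces $H_l$ by $QH_lQ$, where $Q$ averages a function over translations. By Lemma 1, $Qu^n=u^n$ if $\sum n_\omega\omega=0$, and $Qu^n=0$ otherwise. In both cases, with $Z(v)=(Qv)^\top\mathbf Z(Qv)$, the output kernel satisfies

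$$v^\top H^{(l)}v=(1+o(1))\big(S_l(v)+a_lZ(v)\big),\qquad S_l(v)\asymp\sum_{i\le N}\gamma_i^l|\langle v,\psi_i\rangle|^2,\tag{10}$$

uniformly in $v$.

The map $Q$ is injective on vectors supported on an admissible set. For such vectors,

$$\|v\|^2\asymp\|\Pi Qv\|^2+\|(I-\Pi)Qv\|^2\asymp Z(v)+\sum_i|\langle v,\psi_i\rangle|^2 .$$

Since $a_l=o(\gamma_N^l)$, this proves (3), its NNGP version, and the claim about $Z$.

Both sides of (3) are real symmetric forms, so it extends to complex vectors. On vectors annihilating $\psi_1,\dots,\psi_{\min(i-1,N)}$, the form is $O(\Lambda_i)\|v\|^2$. The min-max principle gives $\lambda_i=O(\Lambda_i)$. For $i\le N$, the form dominates $c\Lambda_i\sum_{j\le i}|\langle v,\psi_j\rangle|^2$, which has rank $i$ on a generic training set. For $i>N$, it dominates $c\Lambda_i\|v\|^2$. In both cases $\lambda_i\ge c'\Lambda_i$. ∎

## C Asymptotics of the Mean Predictor

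We prove Theorem 2, writing $\Theta=\Theta^{(l)}$. For CNN-P we identify inputs that are translates, since the kernel does not distinguish them. We have $f_t=\Theta c$ for a vector $c$ supported on $X$. Because $(1-e^{-t\lambda})^2/\lambda\le\min(t,1/\lambda)$, the Cauchy–Schwarz inequality gives

$$|\langle v,f_t\rangle|^2\le(v^\top\Theta v)(c^\top\Theta c)\le(v^\top\Theta v)\,\min(t,\lambda_m^{-1})\,\|y\|^2 .\tag{11}$$

**(a)** The vector $v=e_x-e_{x'}$ annihilates every $\psi_i$, so $v^\top\Theta v=O(l\chi^l)$. Apply (11) with $\lambda_m\asymp\gamma_m^l$.

**(b)** Let $c=\Theta_{XX}^{-1}y$, and let $c'$ carry the same coefficients on the points $-x_i$. Since $\Theta(-x,-x')=\Theta(x,x')$, the bound (3) gives

$$\sum_ic_i\big(f_\infty(x_i)-f_\infty(-x_i)\big)=\tfrac12(c-c')^\top\Theta(c-c')\gtrsim l\chi^l\|c\|^2 .$$

So the largest difference is at least of order $l\chi^l\|c\|$. Choose a fixed $v\in\mathbb R^X$ that annihilates every $\psi_i$ and has $\langle v,y\rangle\ne0$. Then

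$$\|c\|\,\|y\|\ge y^\top\Theta_{XX}^{-1}y\ge\frac{\langle v,y\rangle^2}{v^\top\Theta v}\gtrsim\frac1{l\chi^l}.$$

Combining the two bounds proves (b).

**(c)** The case $x\in X$ is immediate, so let $x\notin X$. For either kernel, the prediction is $\sum_iw_{l,i}y_i$, where $v_l=e_x-\sum_iw_{l,i}e_{x_i}$ minimizes $v^\top H^{(l)}v$ over $e_x+\mathbb R^X$. By genericity, the affine subset annihilating all the $\psi_i$ is nonempty. On it, $Z$ has a unique minimizer $v^\circ$. Comparing $v_l$ with $v^\circ$ in (10) gives

$$S_l(v_l)/a_l+Z(v_l)\le(1+o(1))\,Z(v^\circ).$$

Hence $\langle v_l,\psi_i\rangle\to0$ for every $i$, and $v_l$ is bounded. Every limit point satisfies the constraints and has $Z\le Z(v^\circ)$. Therefore $v_l\to v^\circ$.

**(d)** The hypotheses force $\Lambda_{i+1}/\Lambda_i\to0$. So $i\le N$, and the span of $\psi_1,\dots,\psi_i$ is closed under conjugation. If $v$ is supported on $X\cup\{x\}$ and annihilates this span, then (3) and (11) give $\langle v,f_t\rangle\to0$. Thus $f_t=p_l+o(1)$ on $X\cup\{x\}$, with $p_l$ in the span.

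The training residual $e=\exp(-t\Theta_{XX})y$ satisfies $e^\top\Theta e\le\|y\|^2/t$. By (3), $|\langle e,\psi_j\rangle|^2=O(1/(t\Lambda_i))\to0$ for $j\le i$. So $p_l$ solves the least-squares normal equations up to $o(1)$. These equations are nonsingular by genericity, and $p_l$ converges to their solution. ∎

## D The Boundary $\mu=1$

We prove Theorem 3. Here $\delta_l(x)$ is a scalar and $F(\delta)=\delta+A\delta^2+O(\delta^3)$ with $A\ne0$.

**The variances.** Since $V$ is strictly increasing, $\delta_l(x)\ne0$ for all $l$, and the order of the norms is preserved. In the coordinate $w=-1/(A\delta)$, the map $F$ is $w\mapsto w+1+O(1/w)$, with derivative $1+O(w^{-2})$. Hence $w_l\sim l$. Each step multiplies $w_l(x)-w_l(x')$ by $1+O(l^{-2})$, so this difference has a nonzero limit when the norms differ. It follows that

$$\tau(x)=\lim_l\,l^2\big(\delta_l(x)-\delta_l(x_1)\big)$$

exists and is strictly increasing in $\|x\|$.

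**The kernel.** For every $M$ there is a polynomial $P$ such that

$$\Theta_l(x,x')=P\big(\delta_l(x),\delta_l(x')\big)+O(l^{-M}).\tag{12}$$

To see this, seek $(E,D)$ as a pair of polynomials in $(\delta,\delta')$, without constant terms, that solves (6) through degree $M$. Let $\mathcal L=\begin{pmatrix}\chi&0\\b&\chi\end{pmatrix}$. Since $F'(0)=1$, the equation in degree $j$ expresses $I-\mathcal L$ times the degree-$j$ part in terms of the lower-degree parts. It is solvable because $\chi<1$. The difference $e_l$ between the true and polynomial solutions satisfies $e_{l+1}=(\mathcal L+o(1))e_l+O(l^{-M})$. This gives (12).

**The spectrum.** Take any $p$ inputs $x_1,\dots,x_p$ with distinct norms. For $0\le j<p$, let $\Delta_j\in\mathbb R^p$ be the coefficient vector of the divided difference at the nodes $\delta_l(x_1),\dots,\delta_l(x_{j+1})$. Then $l^{-2j}\Delta_j$ converges to the corresponding vector for the nodes $\tau(x_1),\dots,\tau(x_{j+1})$, and these limits form a basis. For every analytic germ $g$,

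$$\langle\Delta_j,g\circ\delta_l\rangle\to g^{(j)}(0)/j! .$$

By (12) with $M=4p$, we have $\Delta_i^\top\Theta_l\Delta_j=O(1)$. For a matching lower bound, note that $F$ is invertible near $0$. Applying Lemma 4 to a Taylor polynomial of $(F^s)^i$ and composing with $F^{-s}$ gives germs $g_i=\delta^i+O(\delta^p)$, $0\le i<p$, with $\|g_i\circ\delta_l\|_l=O(1)$. So $v=\sum_jc_j\Delta_j$ satisfies

$$v^\top\Theta_lv\gtrsim\sum_i\langle v,g_i\circ\delta_l\rangle^2\gtrsim\|c\|^2 .$$

In the convergent basis $l^{-2j}\Delta_j$, the form $\Theta_l$ is therefore comparable to $\operatorname{diag}(l^{-4j})$. Taking $p=m$ gives the eigenvalues.

**The predictor.** Suppose $\|x\|$ differs from all training norms. Take $p=m+1$, $x_{m+1}=x$ and $v=l^{-2m}\Delta_m$. By (11), $\langle v,f_\infty\rangle=O(l^{-2})$. The values $f_\infty(x_i)=y_i$ are fixed, and the coefficient of $f_\infty(x)$ has a nonzero limit. So $f_\infty(x)$ converges to the value that makes the $m$-th divided difference in $\tau$ vanish. This is the value of the interpolating polynomial.

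If instead $\|x\|=\|x_i\|$, take $v=e_x-e_{x_i}$. By (12), $v^\top\Theta_lv=O(l^{-M})$ for every $M$. Then (11) gives $f_\infty(x)\to y_i$. ∎

## E Activation Functions

We prove Proposition 5. Write $g(q)=\mathbb E\phi^2$ and $g_1(q)=\mathbb E\phi'^2$, with expectations at variance $q$.

**Tanh and erf.** The function $\phi^2$ increases with $|z|$, so $V'>0$. Since $\phi\phi''\le0$, (2) gives $\mu\le\chi$, and hence $\mu^2<\chi$. The ratio $\phi(z)/z$ decreases with $|z|$, so $V(q)/q$ is strictly decreasing and every orbit of $V$ converges to $q^*$. The pixel variances lie between two such orbits.

**GELU and SiLU.** Here $\phi(z)=z/2+e(z)$, where $e$ is even, increases with $|z|$, and equals $cz^2+O(z^4)$ with $c>0$. Thus $g=q/4+\mathbb Ee^2$ has positive derivative. As $q\to0$,

$$g=\tfrac14q+3c^2q^2+O(q^3),\qquad g'=\tfrac14+6c^2q+O(q^2),\qquad g_1=\tfrac14+4c^2q+O(q^2),$$

and $g''\to6c^2$. Fix $q^*$ small enough that $g''>0$, $q^*g'>g$ and $\zeta:=g_1/g'<1$ at $q^*$. For $0<\mu\le1$ set

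$$\sigma_w^2=\frac{\mu}{g'(q^*)},\qquad\sigma_b^2=q^*-\mu\,\frac{g(q^*)}{g'(q^*)}>0 .$$

Then $V(q^*)=q^*$, $V'(q^*)=\mu$ and $\chi=\zeta\mu<1$. Phase $k\ge1$ begins at $\mu=\zeta^{1/(2k-1)}$, and Theorem 3 applies at $\mu=1$. Each of the countably many equalities excluded by (R) holds for at most one $\mu$.

For GELU at $q^*=1$, put $a=1/(6\sqrt3\,\pi)$. Gaussian integration by parts gives $g=\frac13+3a$, $g_1=\frac13+4a$ and $g'=\frac13+5a$. The same parametrization then yields the values quoted in Section 6.5.

**Softplus.** Here $\phi\phi''>0$, so $V'>0$. The function $\phi(z)^2-\max(z,0)^2$ is positive and decays exponentially. Hence $g\ge q/2$, and as $q\to\infty$,

$$g=\tfrac12q+O(q^{-1/2}),\qquad g'=\tfrac12+O(q^{-3/2}).$$

From $\phi'^2=\phi'-\phi''$, $\mathbb E\phi'=\frac12$ and $\int\phi''=1$, we get $g_1=\frac12-(1+o(1))(2\pi q)^{-1/2}$.

For $\sigma_w^2<2$ a fixed point exists. Every fixed point is at least $2\sigma_b^2/(2-\sigma_w^2)$, and so is asymptotic to this value as $\sigma_w^2\uparrow2$. Therefore

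$$1-\mu\sim\frac{\sigma_b^2}{q^*},\qquad1-\chi\sim\sqrt{\frac2{\pi q^*}},\qquad k\sim\frac{\log\chi}{2\log\mu}\sim\frac1{\sqrt{\pi\sigma_b^2(2-\sigma_w^2)}} .\qquad∎$$
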